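# EXACT CONVERGENCE RADII FOR NEWTON'S METHOD WITH A DELAYED DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with the derivative taken at an earlier iterate. Let $L$ and $L_0$ be Lipschitz and center-Lipschitz constants of the derivative, normalized at the solution. For every constant positive delay and independent starting values, the largest convergence radius valid in all real Banach spaces is $2/(5L_0)$. For one starting point and arbitrary delays it is $2/\big(L_0(3+2\sqrt{L/(L+L_0)})\big)$. When $L=L_0$, the latter radius is optimal in a given space if and only if that space is not uniformly non-square. For $L=L_0$ we also find the exact radii on the real line, both for delay one and for arbitrary delays from one starting point.

2020 *Mathematics Subject Classification*: 65J15, 47J25, 65H05, 46B20.

*Key words and phrases*: Newton's method, delayed derivative, chord method, radius of convergence, majorizing sequence, uniformly non-square space.

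## 1. Introduction

Let $F$ be a Fréchet-differentiable operator between non-zero real Banach spaces $\mathcal X$ and $\mathcal Y$. We wish to approximate a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^\star)$ is invertible.

Argyros and González [2] analyze Newton's method for (1.1) under radial bounds on the first two derivatives. Their formula (1.2) defines the method with $F'(x_{n-1})$ in place of $F'(x_n)$. This is evidently a misprint, since their proofs concern the usual method. The printed iteration is nevertheless useful, because each derivative can be evaluated and factored one step before it is needed. We ask exactly how much of the convergence ball such a delay costs.

We consider the delayed Newton method (DN)

$$x_{n+1}=x_n-[F'(x_{\tau(n)})]^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$

where $x_{-d},\dots,x_0$ are given and $-d\le\tau(n)\le n$. *Constant delay* $d$ means $\tau(n)=n-d$. The case of *one starting point* is $d=0$ with arbitrary $\tau$. It includes Newton's method, the chord method $\tau\equiv0$, and every rule for refreshing the derivative.

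**Semilocal case.** Iterations of this kind go back at least to Bartle [3]. Dennis [4] showed that Kantorovich's condition remains sufficient when the derivative is refreshed only at arbitrarily chosen steps. We therefore concentrate on the local theory, where a delay does cause a loss.

**Local case.** After replacing $F$ by $[F'(x^\star)]^{-1}F(x^\star+\cdot)$, we have $x^\star=0$ and $F(x)=x-G(x)$, with $G(0)=0$ and $G'(0)=0$. Then (1.2) reads

$$x_{n+1}=G(x_n)+G'(x_{\tau(n)})(x_{n+1}-x_n). \tag{1.3}$$

The local hypotheses in [2] are bounds of the forms

$$\|G'(x)\|\le\nu_1(\|x\|), \tag{1.4}$$

$$\|G''(x)\|\le\nu(\|x\|). \tag{1.5}$$

Their main special case, written without second derivatives, is

$$\|G'(x)\|\le L_0\|x\|,\qquad \|G'(x)-G'(y)\|\le L\|x-y\|,\qquad 0<L_0\le L. \tag{1.6}$$

For Newton's method and $L=L_0$, the optimal radius is $2/(3L)$ [10, 11]. It is attained on the real line, and hence is the same in every space. Optimal radii under more general majorants are given in [6, 12]. For inexact or reused derivatives, sufficient conditions and rates can be found in [7] and [9, Chapter 5], and globalized methods with reused Hessians in [1, 5]. We know of no earlier determination of the radii defined next.

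Say that a run of (DN) *fails* if a required inverse does not exist or if $x_n\not\to0$. Consider all operators satisfying (1.6) on $\mathcal X$. Each of the following radii is the supremum of those $r$ for which no run with starting values of norm at most $r$ fails:

- $R_d(\mathcal X)$, for constant delay $d\ge1$ and independent starting values;
- $R_1^{=}(\mathcal X)$, for constant delay one and $x_{-1}=x_0$;
- $R_*(\mathcal X)$, for one starting point and all $\tau$.

We prove that

$$\min_{\mathcal X}R_d(\mathcal X)=\frac{2}{5L_0},\qquad \min_{\mathcal X}R_*(\mathcal X)=\delta_*:=\frac{2}{L_0\big(3+2\sqrt{L/(L+L_0)}\big)}. \tag{1.7}$$

Unlike the radius of Newton's method, $R_1$ and $R_*$ depend on the space. For $L=L_0=1$ our results are as follows.

| | $R_1$ | $R_1^=$ | $R_*$ |
|---|---|---|---|
| Real line | $0.485\ldots$ | $0.574\ldots$ | $1/2$ |
| Hilbert space, $\dim\ge2$ | in $(2/5,\,2/\sqrt{19}\,]$ | in $[0.53,\,0.575)$ | in $(\delta_*,\,1/2]$ |
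| Infimum over Banach spaces | $2/5$ | in $[0.53,\,0.575)$ | $\delta_*=2/(3+\sqrt2)$ |

Where an interval is shown, we have not found the exact value. The sufficiency of $2/(5L_0)$ follows from a standard perturbation estimate (compare [3, 9]); our contribution there is its optimality.

Section 2 shows that the natural majorizing sequence is attained. Section 3 proves (1.7), and Section 4 treats the dependence on the norm. The real line and further examples are in Section 5.

## 2. Majorizing sequences for (DN)

Let $\nu_1$ be an increasing homeomorphism of $[0,b]$ onto $[0,1]$. For $0\le s,t<b$ put

$$\Phi(t)=\int_0^t\nu_1(u)\,du,\qquad \psi(s,t)=\frac{\Phi(t)+\nu_1(s)t}{1-\nu_1(s)}.$$

Both $\psi(s,t)$ and $\psi(s,t)/t$ are non-decreasing in each variable.

**Lemma 2.1.** *Suppose that (1.4) holds on a ball centered at $0$ that contains $x_n$ and $x_{\tau(n)}$. If $\|x_{\tau(n)}\|\le s<b$ and $\|x_n\|\le t<b$, then $x_{n+1}$ is defined and $\|x_{n+1}\|\le\psi(s,t)$.*

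*Proof.* Put $T=G'(x_{\tau(n)})$. Since $\|T\|\le\nu_1(s)<1$, the operator $I-T$ has an inverse of norm at most $1/(1-\nu_1(s))$. By (1.3), $(I-T)x_{n+1}=G(x_n)-Tx_n$. The mean value inequality gives $\|G(x_n)\|\le\Phi(t)$. ∎

For constant delay $d$, the errors are therefore majorized by

$$t_{n+1}=\psi(t_{n-d},t_n), \tag{2.1}$$

as long as these numbers stay below $b$. This estimate ignores (1.5). The next theorem shows that (1.5) cannot improve it when $\nu\ge\nu_1'$ and $\nu_1$ has non-negative Taylor coefficients.

**Theorem 2.2.** *Let $\nu_1(t)=\sum_{k\ge1}c_kt^k$ on $[0,b]$, with all $c_k\ge0$. Let $d\ge1$ and $N=2d+3$. Give $\mathbb R^N$ the norm $\|v\|=\sum|v_j|$, and index its unit vectors $e_j$ modulo $N$.*

*There is an analytic operator on the ball $\|v\|<b$ that satisfies (1.4), satisfies (1.5) with $\nu=\nu_1'$, and has the following property. For any $t_{-d},\dots,t_0\in[0,b)$, the run with constant delay $d$ and starting values $t_ne_n$ satisfies $x_n=t_ne_n$ as long as the sequence (2.1) stays below $b$.*

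*Proof.* Extend $\nu_1$ and $\Phi$ to $(-b,b)$ by their power series, and define

$$G(v)=\sum_{j}\big[\Phi(v_j)+\nu_1(v_{j-d})(v_{j+1}-v_j)\big]e_{j+1}. \tag{2.2}$$

Then

$$\partial_jG(v)=[\nu_1(v_j)-\nu_1(v_{j-d})]e_{j+1}+\nu_1(v_{j-d-1})e_j+\nu_1'(v_j)(v_{j+d+1}-v_{j+d})e_{j+d+1}. \tag{2.3}$$

The five indices $j$, $j\pm d$, $j\pm(d+1)$ are distinct modulo $N$. Hence, for $i\ne j$, the norm of $\partial_i\partial_jG(v)$ is $0$, $|\nu_1'(v_i)|$ or $|\nu_1'(v_j)|$. Each is at most $\nu_1'(\|v\|)$. Since $\nu_1'$ is convex on $[0,b)$, we also have

$$\|\partial_j^2G(v)\|\le\nu_1'(|v_j|)+\nu_1''(|v_j|)(\|v\|-|v_j|)\le\nu_1'(\|v\|).$$

For our norm, the norm of a bilinear map is its largest norm on a pair of the vectors $e_j$. Thus (1.5) holds with $\nu=\nu_1'$. As $G'(0)=0$, integration gives (1.4).

By (2.2) and (2.3),

$$G(te_n)=\Phi(t)e_{n+1},\qquad G'(se_{n-d})e_n=-\nu_1(s)e_{n+1},\qquad G'(se_{n-d})e_{n+1}=\nu_1(s)e_{n+1}.$$

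So the vectors $x_n=t_ne_n$ satisfy (1.3) precisely when

$$t_{n+1}=\Phi(t_n)+\nu_1(t_{n-d})(t_{n+1}+t_n).$$

This is (2.1). The required inverses exist by Lemma 2.1. ∎

**Remark 2.3.** Under (1.6), replacing $G$ by $L_0G(\cdot/L_0)$ multiplies all iterates by $L_0$ and changes the constants to $1$ and $L/L_0$. We use this scaling in the proofs. For $\nu_1(t)=t$, the function $\psi$ becomes

$$A(s,t)=\frac{t(s+t/2)}{1-s}. \tag{2.4}$$

## 3. Local convergence of (DN)

We begin with independent starting values.

**Theorem 3.1.** *Let $\nu_1$ be as at the start of Section 2, and let $\delta\in(0,b)$ be the unique solution of*

$$2\nu_1(\delta)+\Phi(\delta)/\delta=1.$$

(a) *Suppose that (1.4) holds for $\|x\|<\delta$. Then every run of (DN) with starting values in this ball remains there and converges to $0$.*

(b) *If $\nu_1$ is as in Theorem 2.2, then $\delta$ is optimal for each constant delay $d\ge1$, even if (1.5) is also assumed with $\nu=\nu_1'$.*

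*In particular, $\min_{\mathcal X}R_d(\mathcal X)=2/(5L_0)$ for all $d\ge1$ and $L\ge L_0$.*

*Proof.* The equation for $\delta$ says that $\psi(\delta,\delta)=\delta$. If the starting values have norm at most $r\in(0,\delta)$, then $\theta=\psi(r,r)/r<1$. Lemma 2.1 and induction give $\|x_{n+1}\|\le\theta\|x_n\|$ for $n\ge0$.

For (b), take $t_{-d}=\dots=t_0=\delta$ in Theorem 2.2. The run $x_n=\delta e_n$ is periodic. When $\nu_1(t)=L_0t$, we have $\delta=2/(5L_0)$, and (2.2) is a quadratic map satisfying (1.6) on the whole space. ∎

With one starting point, the first step is a Newton step, and $L$ enters the answer.

**Theorem 3.2.** *Let $\delta_*$ be given by (1.7).*

(a) *Suppose that (1.6) holds on the ball $\|x\|<\delta_*$. Then (DN), started from one point of this ball, remains there and converges to $0$ for every $\tau$.*

(b) *Give $\mathbb R^2$ the norm $|s|+|t|$. For each $r\in[\delta_*,1/(2L_0))$ there is an operator satisfying (1.6) on $\mathbb R^2$ whose chord iterates, from some point of norm $r$, are defined and do not converge.*

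*Proof.* Let $L_0=1$, and put

$$c=\int_0^1\min\{L(1-\theta),\,1+\theta\}\,d\theta=\frac{3L-1}{2(L+1)}.$$

On $(0,1/2)$ the equation

$$\frac{cr^2}{1-r}=2(1-2r) \tag{3.1}$$

has an increasing left side and a decreasing right side. Its solution is $2/(3+\sqrt{1+2c})=\delta_*$, which exceeds $2/5$.

(a) We first note the following criterion, valid for $r<1/2$:

$$\max_{0\le j\le n}\|x_j\|\le r\ \text{ and }\ \|x_n\|<2(1-2r)\quad\Longrightarrow\quad x_k\to0. \tag{3.2}$$

Indeed, by Lemma 2.1 every later step multiplies the error by at most $(r+\|x_n\|/2)/(1-r)<1$.

Now let $0<r=\|x_0\|<\delta_*$. We have

$$(I-G'(x_0))x_1=\int_0^1\big(G'(\theta x_0)-G'(x_0)\big)x_0\,d\theta .$$

Applying both inequalities in (1.6) to the integrand gives

$$\|x_1\|\le \frac{cr^2}{1-r}<2(1-2r).$$

Moreover,

$$\frac{\|x_1\|}{r}\le\frac{c\delta_*}{1-\delta_*}=\frac{2(1-2\delta_*)}{\delta_*}<1.$$

Thus (3.2) applies with $n=1$.

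(b) Let $\varphi$ be the odd function with

$$\varphi(s)=\max\{-s,\ r-L(r-s)\}\quad(0\le s\le r),\qquad \varphi(s)=s\quad(s\ge r).$$

It is $L$-Lipschitz and $|\varphi(s)|\le|s|$. Its primitive $g(s)=\int_0^s\varphi$ satisfies $r\varphi(r)-g(r)=cr^2$. Define

$$G(s,t)=\big(0,\ g(s)+st-\tfrac12t|t|\big). \tag{3.3}$$

The only non-zero row of $G'$ is $(\varphi(s)+t,\ s-|t|)$. The operator norm of such a matrix is the larger modulus of its two entries, so (1.6) holds.

Start the chord method at $x_0=(r,0)$. By (1.3), $x_n=(0,t_n)$ for $n\ge1$, where

$$t_1=-\frac{cr^2}{1-r},\qquad t_{n+1}=-\frac{r+|t_n|/2}{1-r}\,t_n. \tag{3.4}$$

By (3.1), this is a cycle of period two if $r=\delta_*$, and $|t_n|$ increases to infinity if $r>\delta_*$. ∎

**Remark 3.3.** (a) Assuming more smoothness does not enlarge $\delta_*$. Let $r>\delta_*$. Since $\varphi$ is linear near $0$, convolution with an even mollifier of small support preserves both of its bounds. Also replace $t|t|/2$ by $\int_0^t(\sqrt{u^2+\varepsilon^2}-\varepsilon)\,du$. The new operator is $C^\infty$ and satisfies (1.6). The value $t_1$ changes arbitrarily little, and $|t_{n+1}/t_n|\ge(r+|t_n|/2-\varepsilon)/(1-r)$. The run therefore still diverges.

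(b) Long constant delays are asymptotically as bad as the chord method. Let $r>\delta_*$ in (3.3), and use $\tau(n)=\max\{n-d,0\}$. The terms $t_1,\dots,t_{d+1}$ are given by (3.4). For all large $d$ they satisfy

$$|t_n|\ge10(1+|t_{n-1}|) \tag{3.5}$$

for $n=d$ and $n=d+1$. Afterwards,

$$t_{n+1}=t_n\Big(1-\frac{1+|t_n|/2}{1+|t_{n-d}|}\Big).$$

By induction $|t_n|\ge100(1+|t_{n-d}|)$, so $|t_{n+1}|\ge49|t_n|$ and (3.5) persists. Hence the best radius valid in all spaces for constant delay $d$ and equal starting values tends to $\delta_*$ as $d\to\infty$.

## 4. Dependence of the radii on the space

Following James [8], call $\mathcal X$ *uniformly non-square* if there is $\varepsilon>0$ such that

$$\min\{\|u+v\|,\|u-v\|\}\le2-\varepsilon$$

for all unit vectors $u,v$. Every uniformly convex space has this property. With the max-norm, $C[0,1]$ and $\mathbb R^m$, $m\ge2$, do not.

**Theorem 4.1.** *Let $L=L_0$. Then*

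$$R_*(\mathcal X)=\frac{2}{(3+\sqrt2)L}$$

*if and only if $\mathcal X$ is not uniformly non-square. If $\mathcal X$ is uniformly non-square, then also $R_1(\mathcal X)>2/(5L)$.*

We take $L=L_0=1$ and prepare two lemmas. The first transfers examples between spaces.

**Lemma 4.2.** *Let $J:E\to\mathcal X$ and $P:\mathcal X\to E$ be linear, with $PJ=I$, $\|J\|\le1$ and $\|P\|\le\mu$. Suppose that an operator satisfying (1.6) on $E$ has a well-defined failing run with starting values of norm at most $r$. Then an operator satisfying (1.6) on $\mathcal X$ has a failing run, with the same $\tau$, whose starting values have norm at most $\mu^2r$.*

*Proof.* The map $x\mapsto\mu^2JG(Px/\mu^2)$ satisfies (1.6), and the vectors $\mu^2Jx_n$ satisfy its equation (1.3). Either an inverse is missing, or these vectors form the run. They do not tend to $0$, because $PJx_n=x_n$. ∎

The second lemma concerns sequences of operators, points and functionals. We suppress the sequence index, and all limits refer to it. Say that $\xi$ *supports* $x$ if $\xi\in\mathcal X^*$, $\|\xi\|\le1$ and $\|x\|-\xi(x)\to0$. For $y\ne0$ put

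$$\xi^y=\xi\circ G'(y)/\|y\|.$$

This functional has norm at most $\|\xi\|$. Call the step

$$z=G(x)+G'(y)(z-x)$$

*extremal* if $\|y\|\to s\in(0,1)$, $\|x\|\to t>0$ and $\|z\|\to A(s,t)$.

**Lemma 4.3.** *Suppose that this step is extremal and that $\xi$ supports $z$. Then:*

(a) *$\xi^y$ supports both $z$ and $-x$;*

(b) *$\xi^x$ supports $x$;*

(c) *some functional supports both $x$ and $-y$.*

*Proof.* We use an elementary fact: non-negative functions on $[0,1]$ with a common Lipschitz constant tend uniformly to zero if their integrals do.

In the identity

$$\xi(z)=\xi G(x)+\xi G'(y)z-\xi G'(y)x,$$

the three terms on the right are at most $\|x\|^2/2$, $\|y\|\|z\|$ and $\|y\|\|x\|$. The sum of these bounds tends to $A(s,t)$, and so does $\xi(z)$. Hence each term differs from its bound by a quantity tending to zero. The last two terms give (a).

The first term shows that the non-negative function $\theta\mapsto\theta\|x\|^2-\xi G'(\theta x)x$ has integral tending to zero. Evaluation at $\theta=1$ gives (b).

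Finally,

$$(1-\|y\|)\|z\|\le\|G(x)-G'(y)x\|\le\|x\|\int_0^1\|\theta x-y\|\,d\theta,$$

and the left side tends to $t(s+t/2)$. Thus the integral of $\theta\|x\|+\|y\|-\|\theta x-y\|$ tends to zero. Taking $\theta=1$ gives $\|x-y\|\to t+s$. A norming functional of $x-y$ satisfies (c). ∎

*Proof of Theorem 4.1.* Suppose first that $\mathcal X$ is not uniformly non-square. Given $0<\varepsilon<1$, choose unit vectors $u,v$ with $\|u\pm v\|\ge2-\varepsilon$, and norming functionals $\xi_\pm$ of $u\pm v$. Let $E$ be the plane of Theorem 3.2(b), and put

$$J(s,t)=su+tv,\qquad Qx=\tfrac12\big(\xi_+(x)+\xi_-(x),\ \xi_+(x)-\xi_-(x)\big).$$

Both maps have norm at most one. The numbers $\xi_\pm(u)$ and $\pm\xi_\pm(v)$ lie in $[1-\varepsilon,1]$, so $\|QJ-I\|\le\varepsilon$. Lemma 4.2 with $P=(QJ)^{-1}Q$ gives $R_*(\mathcal X)\le\delta_*/(1-\varepsilon)^2$. Together with Theorem 3.2(a), this yields $R_*(\mathcal X)=\delta_*$.

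Now let $\mathcal X$ be uniformly non-square. If $\|x\|$ and $\|y\|$ have positive limits, it is impossible for one functional to support $x$ and $y$ while another supports $x$ and $-y$. Indeed, both norms $\big\|x/\|x\|\pm y/\|y\|\big\|$ would tend to $2$. We derive this situation from each of the two equalities to be excluded.

*Suppose that $R_1(\mathcal X)=2/5$.* Choose failing runs with starting norms at most $r$, where $r\to2/5$. Lemma 2.1 gives $\limsup\|x_n\|\le2/5$ for each fixed $n$.

If $\|x_n\|\to t<2/5$ along a subsequence for some $n\ge0$, then along it $\limsup\|x_{n+1}\|\le A(2/5,t)<2/5$. Theorem 3.1, restarted at $x_n,x_{n+1}$, would give convergence. Hence $\|x_n\|\to2/5$ for all $n\ge0$, and the steps producing $x_2$ and $x_3$ are extremal.

By Lemma 4.3(a), some functional supports $x_2$ and $-x_1$. Next let $\xi$ support $x_3$, and put $\zeta=\xi^{x_1}$. By (a), $\zeta$ supports $x_3$ and $-x_2$. By (a) again, $\zeta^{x_1}$ supports $-x_2$. Applying (b) to $-\zeta$ and the step producing $x_2$ shows that $-\zeta^{x_1}$ supports $x_1$. Thus $-\zeta^{x_1}$ supports both $x_2$ and $x_1$, a contradiction.

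*Suppose that $R_*(\mathcal X)=\delta_*$.* Choose failing runs with $r=\|x_0\|\to\delta_*$, and put

$$\sigma=\frac{\delta_*^2}{2(1-\delta_*)}=2(1-2\delta_*)<\delta_*.$$

Since $A(\delta_*,\sigma)=\sigma$, we have $\limsup\|x_n\|\le\sigma$ for $n=1,2,3$. Criterion (3.2) then forces $\|x_n\|\to\sigma$ for these $n$. As $A(\sigma,\sigma)<\sigma$, eventually $\tau(1)=\tau(2)=0$. The steps producing $x_2$ and $x_3$ are therefore extremal, with $y=x_0$. By Lemma 4.3(c), some functional supports $x_2$ and $-x_0$.

Let $\xi$ support $x_2$, and put $\zeta=\xi^{x_0}$. By (a), $\zeta$ supports $x_2$ and $-x_1$, and $\zeta^{x_0}$ supports $x_2$. With $h(\theta)=\zeta G'(\theta x_0)x_0$, the first step gives

$$-\zeta(x_1)=\int_0^1\big(h(1)-h(\theta)\big)\,d\theta-\zeta G'(x_0)x_1 .$$

The left side tends to $\sigma=\delta_*^2/2+\delta_*\sigma$. The two terms on the right are at most $r^2/2$ and $r\|x_1\|$. Hence the non-negative function $(1-\theta)r^2-h(1)+h(\theta)$ has integral tending to zero. Evaluation at $\theta=0$ shows that $\zeta^{x_0}$ supports $x_0$. It also supports $x_2$, a contradiction. ∎

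## 5. Special cases and numerical examples

### 5.1. The real line

Let $\mathcal X=\mathbb R$ and $L=L_0$, scaled to $1$. For $x\ne0$ let $m(x)=F(x)/x$. A step from $x$ with the derivative at $y$ gives $x_+=x(1-m(x)/F'(y))$, and

$$|F'(y)-1|\le|y|,\qquad m(x)\ge1-\frac{|x|}2,\qquad |m(x)-F'(y)|\le\int_0^1|\theta x-y|\,d\theta. \tag{5.1}$$

Besides (2.4), we use the functions

$$B(p,q)=\frac{q(p+q/2)}{1+p},\qquad C(p,q)=\frac{q(p-q/2)}{1-p}\quad(q\le p).$$

For arguments in $[0,1)$, all three are non-decreasing in each variable, and $B(p,q)\le q$. If $|y|\le p<1$ and $|x|\le q<1$, then (5.1) gives:

(i) $|x_+|\le A(p,q)$;

(ii) if $xx_+>0$, then $|x_+|\le\min\{|x|,B(p,q)\}$;

(iii) if $xy>0$, $|x|\le|y|$ and $q\le p$, then $|x_+|\le C(p,q)$.

The extremal function in this subsection is $f(x)=x-x^2/2$.

**Theorem 5.1.** *If $L=L_0$, then $R_*(\mathbb R)=1/(2L)$.*

*Proof.* By symmetry and Theorem 3.1, it suffices for convergence to consider $x_0=r\in[2/5,1/2)$. Put $\theta=1/(2(1-r))\in[5/6,1)$. Define $V$ by

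$$V(-q)=V(q+q^2)=q\qquad(q\ge0).$$

Then $V(x)\le|x|$. On $K=\{V\le1/4\}=[-1/4,5/16]$ we also have $|x|\le\frac54V(x)$. By (iii), $x_1\in K$.

Let $x\in K$ and $y\in K\cup\{r\}$. We claim that $V(x_+)\le\sqrt\theta\,V(x)$.

- If $y\in K$, then (i) gives $|x_+|\le\frac{15}{22}|x|\le\frac{75}{88}V(x)$.
- If $y=r$ and $x=q+q^2$ with $q>0$, then (iii) gives $|x_+|\le\theta x(1-x)=\theta q(1-2q^2-q^3)\le\theta q$.
- If $y=r$, $x=-q<0$ and $x_+\ge0$, then (i) gives $x_+\le\theta(q+q^2)$. Hence $V(x_+)\le\sqrt\theta\,q$.
- If $y=r$, $x=-q<0$ and $x_+<0$, then (ii) gives $|x_+|\le5q/12$.

This proves the claim, and convergence follows by induction.

For $f$, the chord method from $r$ is $x_{n+1}=x_n(x_n/2-r)/(1-r)$. If $1/2<r<1$, the fixed point $0$ is repelling, so the run can tend to $0$ only by reaching it. For $n\ge1$, $x_n$ is a rational function of $r$, asymptotic to $(-1)^nr^{n+1}/2$ as $r\to0$. It therefore has finitely many zeros. The run thus fails for all but countably many $r\in(1/2,1)$. ∎

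We turn to constant delay one. Call a pair $(y,x)$ of consecutive iterates *safe* if the run continued from it does not fail. We denote the next three iterates by $z,w,w'$. A pair $(y,0)$ with $|y|<1$ is safe, so below we may assume that $x,z,w,w'$ are non-zero.

**Lemma 5.2.** *The pair $(y,x)$ is safe in each of the following cases:*

(a) *$|y|,|x|<2/5$;*

(b) *$yx>0$ and $|y|,|x|\le1/2$;*

(c) *$yx\le0$, $xz<0$, $zw<0$, and either*

$$|y|\le0.5,\quad |x|\le0.65,\quad |z|\le0.69,\qquad\text{or}\qquad |y|\le0.575,\quad |x|\le0.39;$$

(d) *$|y|\le0.36$ and $|x|\le0.49$.*

*Proof.* Part (a) is Theorem 3.1. In case (b), (5.1) gives

$$|z|\le2\int_0^{1/2}\big|s-|y|\big|\,ds\le\tfrac14,\qquad |w|\le A(\tfrac12,\tfrac14)=\tfrac5{16},$$

so (a) applies to $(z,w)$.

For (c), let $(p,q)$ be $(0.5,0.65)$ or $(0.575,0.39)$, according to the case. Put $U=|z|$ and $a=F'(y)\ge1-p$. Since $xz<0$, we have $m(x)=a(1+U/|x|)$. Also $yz\ge0$. Thus (5.1) gives

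$$F'(x)\ge a(1+U/q)-q/2,\qquad m(z)\le a+\max\{U/2,\ p-U/2\}.$$

The resulting bound for $m(z)/F'(x)$ decreases with $a$. Using $zw<0$ and $p\ge1/2$, we obtain

$$1+\frac{|w|}U=\frac{m(z)}{F'(x)}\le\frac{\frac12\max\{1+U,\ 2-U\}}{(1-p)(1+U/q)-q/2}. \tag{5.2}$$

In the second case the denominator is at least $0.23+U$, which forces $U<0.54$. So in both cases $U\le0.69$, and the denominator is at least $(7+30U)/40$.

If $U\le1/2$, then (5.2) yields

$$|w|\le\frac{U(33-50U)}{7+30U}<\frac25,$$

since $250U^2-105U+14$ has no real zero. For $U<2/5$, apply (a) to $(z,w)$. For $2/5\le U\le1/2$, the same bound gives $|w|<0.28$, and hence $|w'|\le A(0.5,0.28)<0.36$.

If $1/2<U\le0.69$, then

$$|w|\le\frac{U(13-10U)}{7+30U}\le\frac{4.225}{7+30U}<0.2,\qquad |w'|\le\frac{4.225(U+0.1)}{(7+30U)(1-U)}<0.39.$$

For the last inequality, note that the quotient increases with $U$. Thus (a) applies to $(w,w')$ whenever $U\ge2/5$.

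In case (d), $|z|\le A(0.36,0.49)<0.47$. If one of $yx$, $xz$, $zw$ is positive, use (ii) and (b). Otherwise use (c). ∎

For $f$, the run from the pair $(p_0,-q_0)$ is $p_0,-q_0,u_0,p_1,-q_1,u_1,\dots$, where

$$u_k=A(p_k,q_k),\qquad p_{k+1}=B(q_k,u_k),\qquad q_{k+1}=C(u_k,p_{k+1}), \tag{5.3}$$

as long as all terms are below $1$. We use two families of initial data:

$$\text{(I)}\quad (p_0,q_0)=(r,r),\qquad\qquad \text{(II)}\quad (p_0,q_0)=(r,C(r,r)).$$

They correspond to $(x_{-1},x_0)=(r,-r)$ and to $x_{-1}=x_0=r$, respectively. For each family, let $S$ be the set of $r\in(0,1)$ for which all terms of (5.3) stay below $1$ and tend to $0$. Denote the two suprema of $S$ by $\rho_{\rm I}$ and $\rho_{\rm II}$.

**Theorem 5.3.** *If $L=L_0$, then $R_1(\mathbb R)=\rho_{\rm I}/L$ and $R_1^=(\mathbb R)=\rho_{\rm II}/L$. Moreover,*

$$0.485<\rho_{\rm I}<0.486,\qquad 0.574<\rho_{\rm II}<0.5745.$$

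*Proof.* *Step 1: the model sequence.* By monotonicity, continuity and Theorem 3.1, $S$ is an open interval $(0,\rho)$. Table 1 and Theorem 3.1 show that $0.485\in S$ for (I) and $0.574\in S$ for (II).

**Table 1.** The sequence (5.3), with computed terms rounded to three decimals

| Family | $r$ | $p_0,q_0,u_0;\ p_1,q_1,u_1;\ \dots$ |
|---|---|---|
| I | 0.485 | .485, .485, .685; .382, .599, .661; .384, .530, .558; .295, .275 |
| I | 0.486 | .486, .486, .689; .385, .616, .695 |
| II | 0.574 | .574, .387, .697; .369, .623, .672; .397, .574, .652; .373, .499, .495; .246, .181 |
| II | 0.5745 | .5745, .388, .700; .372, .639, .705 |

Suppose that all terms are below $1$ and that, for some $k$,

$$q_k\ge0.486,\qquad u_k\ge0.6892. \tag{5.4}$$

Then $p_{k+1}\ge0.3852$, $q_{k+1}\ge0.6154$ and $u_{k+1}\ge0.6935$. So (5.4) persists, and $r\notin S$. By Table 1, this excludes $r=0.486$ for (I) and $r=0.5745$ for (II).

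For $r\in S$ we claim that

$$p_k\le0.42,\qquad q_k\le0.65,\qquad u_k\le0.69\qquad(k\ge1). \tag{5.5}$$

The first two bounds hold for $k=1$ by monotonicity and Table 1. They imply the third: since $A(0.42,0.486)<0.56$, the inequality $u_k>0.69$ would force (5.4). The induction is completed by

$$p_{k+1}\le B(0.65,0.69)<0.417,\qquad q_{k+1}\le C(0.69,0.417)<0.65.$$

For $k=0$, the terms $(p_0,q_0,u_0)$ are bounded by $(0.486,0.486,0.69)$ in family (I), and by $(0.575,0.39,0.71)$ in family (II).

By continuity, all these bounds also hold at $r=\rho$. The values of $u_1$ in Table 1 now give the strict upper bounds for $\rho$. The run of $f$ at $r=\rho$ is well defined, and it fails because $\rho\notin S$. Thus each radius is at most the corresponding $\rho$.

*Step 2: comparison with an arbitrary $F$.* Let $r\in S$, and suppose that a run with starting values of modulus at most $r$ fails. We show by induction that it contains, for every $k$, a pair $(y,x)$ with

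$$yx\le0,\qquad |y|\le p_k,\qquad |x|\le q_k. \tag{5.6}$$

For (I) take $(x_{-1},x_0)$; the sign condition follows from Lemma 5.2(b). For (II) take $(x_0,x_1)$; here $|x_1|\le q_0$ by (iii). If $x_0x_1>0$, then

$$|x_1|\le B(0.575,0.575)<0.315,\qquad |x_2|\le C(0.575,0.315)<0.31,$$

and the run would converge. So (5.6) holds for $k=0$.

Assume (5.6) for some $k$. Then $|z|\le u_k$ by (i). Suppose that $xz>0$. If $|x|\le1/2$, then $(x,z)$ is safe by (ii) and Lemma 5.2(b). Otherwise $k\ge1$, and (5.5), (ii) and (iii) give

$$|z|\le B(0.5,0.65)=0.3575,\qquad |w|\le C(0.65,0.3575)<0.49.$$

Then $(z,w)$ is safe by Lemma 5.2(d). Hence $xz<0$.

Lemma 5.2(c) now forces $zw>0$. By (ii) and (iii), $|w|\le p_{k+1}$ and $|w'|\le q_{k+1}$. Since $p_{k+1}<1/2$, (ii) and Lemma 5.2(b) exclude $ww'>0$. Thus $(w,w')$ satisfies (5.6) with $k+1$.

The whole run is therefore defined and dominated by (5.3). It tends to $0$, a contradiction. ∎

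**Remark 5.4.** Let $L=L_0=1$. By the Hahn–Banach theorem and Lemma 4.2 with $E=\mathbb R$ and $\mu=1$, the radii in Theorems 5.1 and 5.3 are upper bounds in every space.

For a lower bound on $R_1^=$, let $x_{-1}=x_0$ and $\|x_0\|\le0.53$ in any space. The Newton estimate in the proof of Theorem 3.2, followed by Lemma 2.1, bounds $\|x_1\|,\dots,\|x_4\|$ by

$$0.2989,\qquad 0.4322,\qquad 0.3175,\qquad 0.3305.$$

Theorem 3.1 applies to the last two iterates. Hence $0.53\le R_1^=(\mathcal X)<0.575$.

### 5.2. Further examples

**Example 5.5.** The Euclidean plane already has a smaller radius $R_1$ than the line. Identify it with $\mathbb C$, and let $G(z)=\gamma\bar z^2/2$ with $|\gamma|=1$. Then (1.6) holds with $L=L_0=1$. For $\lambda=e^{2\pi i/3}$, the sequence $x_n=r\lambda^n$ satisfies (1.3) with delay one precisely when

$$\lambda=\gamma r(3/2-\lambda).$$

This holds for $r=2/\sqrt{19}=0.4588\ldots$ and a suitable $\gamma$. By Lemma 4.2 and Theorem 4.1, every Hilbert space of dimension at least two has $2/5<R_1\le2/\sqrt{19}$.

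**Example 5.6.** The two local examples in [2] are $e^x-1$ on $[-1,1]$ and

$$F(h)(s)=h(s)-5\int_0^1s\theta h(\theta)^3\,d\theta$$

on the unit ball of $C[0,1]$. Table 2 uses the constants given there.

**Table 2.** Guaranteed radii

| Operator | $L_0$ | $L$ | Theorem 3.1 | Theorem 3.2 | $2/(3L)$ |
|---|---|---|---|---|---|
| $e^x-1$ | $e-1$ | $e$ | $0.2327\ldots$ | $0.2549\ldots$ | $0.2452\ldots$ |
| Integral operator | $7.5$ | $15$ | $0.0533\ldots$ | $0.0575\ldots$ | $0.0444\ldots$ |

In both cases Theorem 3.2 gives convergence for every choice of delays on a ball larger than the classical Newton ball computed from $L$ alone.

## References

[1] A. Alphonse, P. Dvurechensky and C. Sirotenko, *Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates*, arXiv:2602.08069 (2026).

[2] I. K. Argyros and D. González, *A unifying convergence analysis of Newton's method for twice Fréchet-differentiable operators*, Appl. Math. (Warsaw) 42 (2015), 29–56.

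[3] R. G. Bartle, *Newton's method in Banach spaces*, Proc. Amer. Math. Soc. 6 (1955), 827–831.

[4] J. E. Dennis, Jr., *On the Kantorovich hypothesis for Newton's method*, SIAM J. Numer. Anal. 6 (1969), 493–507.

[5] N. Doikov, E. M. Chayti and M. Jaggi, *Second-order optimization with lazy Hessians*, in: Proc. 40th International Conference on Machine Learning, PMLR 202, 2023.

[6] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, J. Comput. Appl. Math. 235 (2011), 1515–1522.

[7] O. P. Ferreira and M. L. N. Gonçalves, *Local convergence analysis of inexact Newton-like methods under majorant condition*, Comput. Optim. Appl. 48 (2011), 1–21.

[8] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. 80 (1964), 542–550.

[9] C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995.

[10] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. 3 (1978), 129–142.

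[11] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. ACM 26 (1979), 250–258.

[12] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. 20 (2000), 123–134.
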